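\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{A Matrix-Free Proof of the Demodulation Theorem for
Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extremum seekers recover derivatives of an unknown cost function by
dithering its input and multiplying its output by demodulation signals.
For a continuous periodic or almost periodic dither, James-Kavanaugh,
McNamee, Wang, and Nili Ahmadabadi proved that demodulation signals for
all derivatives of orders $0$ through $m$ exist exactly when the dither
monomials of degree at most $m$ are linearly independent. They also proved
that the average estimates converge as the amplitude vanishes, for $\C^m$
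costs and demodulation signals that are fixed waveforms scaled by powers
of the amplitude. This work gives a shorter proof of both statements by
treating one derivative at a time. One orthogonal projection produces the
demodulation signal, and one scalar identity gives convergence. The same
argument decides when a single derivative can be estimated. For a sensor
swept through a half circle by a servo, it yields an estimate of the mixed
second derivative although the full Hessian is unavailable.
\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) optimizes a map from measurements of its
values alone. A small dither is added to the input, and the resulting
oscillation of the output is turned into estimates of derivatives. Since
the stability proof of \cite{krstic}, such schemes have commonly been
analyzed by averaging. Convergence of the average estimates to the true
derivatives is what connects a model-free seeker to its model-based
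counterpart \cite{mcnamee}.

For sinusoidal dithers, Ne\v{s}i\'c \emph{et al.} \cite{nesic} and Mills
and Krsti\'c \cite{mills} treated derivatives of any order of scalar maps,
while Ghaffari \emph{et al.} \cite{ghaffari} treated the Hessian of
multivariable maps. James-Kavanaugh \emph{et al.} \cite[Th.~1]{source}
then covered every order, every dimension, and every continuous almost
periodic dither. Theirs is the only proof of that theorem known to us. It
builds the demodulation signals by inverting a covariance matrix. It then
introduces time-dependent intermediate points for the Lagrange remainder,
bounds the signals through the smallest singular values of two matrices,
and divides an $\varepsilon$--$\delta$ tolerance among the estimates and
the derivatives of order $m$.

Outside of ESC, the closest work is on differentiation by integration,
surveyed by Diekema and Koornwinder \cite{survey}. There, a Taylor
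expansion is integrated against a weight that annihilates the unwanted
monomials. In one variable this appears in Haslam-Jones \cite{haslam}, as
reported in \cite[Sec.~3.3]{survey}, and in
\cite[Ths.~3.1 and 4.1]{survey}. Diekema \cite[Sec.~2]{diekema} treats two
variables using biorthogonal systems of polynomials. Davydov and Schaback
\cite{davydov} treat finite sets of nodes in any dimension, and note that
one operator may admit an exact formula when others do not. Our
convergence step is this classical idea applied to time averages. Our
weight comes from the device of Frisch and Waugh \cite{frisch}, who
isolate one regression coefficient by projecting out the other regressors.

\textit{Main Contribution:}
We prove \cite[Th.~1]{source} under its original assumptions and for the
same class of demodulation signals. The ingredients are classical, and the
simplification comes from never assembling the estimates into a vector.
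Each estimate then carries a single power of the amplitude, which cancels
directly against the Taylor remainder. The covariance matrix, singular
values, intermediate points, and tolerance bookkeeping all disappear. The
orthogonal polynomial systems, reproducing kernels, and dominated
convergence used in \cite{survey} are not needed either. The Taylor
estimate and the positivity of the mean square, for which \cite{source}
relies on citations, are each proved in a few lines. As a by-product, we
obtain a necessary and sufficient condition for estimating one prescribed
derivative.

\textit{Notation:}
For a multi-index $\alpha\in\mathbb{Z}_{\ge0}^n$ we write
$|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$,
$x^\alpha=\prod_i x_i^{\alpha_i}$, and
$D^\alpha=\partial_1^{\alpha_1}\cdots\partial_n^{\alpha_n}$. Given an
integer $m\ge0$, vectors are indexed by
$\A=\{\alpha:|\alpha|\le m\}$, which includes $\alpha=0$. The Kronecker
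delta is $\delta_{\alpha\beta}$, and $\|\cdot\|$ is the Euclidean norm.

\section{Problem Statement}

The seeker measures $J(\theta+ap(t))$, where $\theta\in\R^n$ is the
parameter estimate, held fixed during averaging, $p$ is the dither, and
$a>0$ is its amplitude. The goal is to recover
$\xi_\alpha(\theta)=D^\alpha J(\theta)$ for all $\alpha\in\A$. The
hypotheses are those of \cite{source}.

\begin{asmp}\label{as:J}
The map $J:\R^n\to\R$ is of class $\C^m$.
\end{asmp}

\begin{asmp}\label{as:p}
The components of $p:\R\to\R^n$ are continuous and almost periodic
(possibly periodic), and $\sup_t\|p(t)\|=1$.
\end{asmp}

\subsection{Averaging of Almost Periodic Signals}

In what follows, a \emph{signal} is a continuous almost periodic function
$f:\R\to\R$. That is, for each $\varepsilon>0$ there is an $\ell>0$ such
that every interval of length $\ell$ contains an $s$ with
$\sup_t|f(t+s)-f(t)|\le\varepsilon$. We quote only the textbook facts that
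are needed to pose the problem \cite{bohr,fink}: signals are bounded, a
continuous function of finitely many signals is a signal, and every signal
has a mean
\begin{equation}
 M[f]=\lim_{T\to\infty}\frac1T\int_0^T f(t)\,dt .
\end{equation}
Clearly $M$ is linear and $|M[f]|\le\sup_t|f(t)|$.

\subsection{Demodulation Signals}

Let $h_\alpha(\cdot,a)$ be a signal for each $a>0$. The average estimate
of $\xi_\alpha(\theta)$ is
\begin{equation}\label{eq:estimate}
 \bar\xi_\alpha(\theta,a)=M\big[h_\alpha(\cdot,a)\,J(\theta+ap)\big].
\end{equation}
As in \cite{source}, $\rho=(p^\alpha)_{\alpha\in\A}$ is the
\emph{extended dither}, and $h=(h_\alpha)_{\alpha\in\A}$ is a
\emph{demodulation signal vector} if the estimates are exact for
polynomials of degree at most $m$. This means that, for all $a>0$,
\begin{equation}\label{eq:exact}
 M\big[h_\alpha(\cdot,a)\,(ap)^\beta\big]=\alpha!\,\delta_{\alpha\beta},
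 \qquad\alpha,\beta\in\A .
\end{equation}
We call $h$ \emph{separable} if
\begin{equation}\label{eq:separable}
 h_\alpha(t,a)=\alpha!\,a^{-|\alpha|}\,w_\alpha(t)
\end{equation}
for signals $w_\alpha$ that do not depend on $a$. In that case
\eqref{eq:exact} reads $M[w_\alpha p^\beta]=\delta_{\alpha\beta}$.

The separable demodulation signal vectors are precisely those for which
\cite{source} proves convergence. That paper writes them as
$h=A^{-1}R^{-1}r$, where $A=\operatorname{diag}(a^{|\alpha|}/\alpha!)$ and
$r$ is a vector of signals, for instance $\rho$, such that $R=M[r\rho^T]$
is invertible. This is \eqref{eq:separable} with $w=R^{-1}r$. Conversely,
any separable solution of \eqref{eq:exact} arises from $r=w$ and $R=I$.
These matrices play no part in the proof below.

\section{Main Results}\label{sec:main}

We begin with the existence of $h$. Linear independence of the components
of $\rho$ is necessary. Indeed, if $\sum_{\beta\in\A}c_\beta p^\beta=0$,
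then multiplying by $h_\alpha(\cdot,1)$ and averaging gives
$\alpha!\,c_\alpha=0$ for every $\alpha\in\A$.

For sufficiency, we first recall why $M[fg]$ is an inner product on
signals; the argument is Bohr's \cite{bohr}. If $f\ne0$, then
$f^2\ge2\varepsilon$ on some interval of length $d>0$, for some
$\varepsilon>0$. Since $f^2$ is almost periodic, every interval of length
$\ell+d$ contains a translate of that interval on which
$f^2\ge\varepsilon$. Hence $M[f^2]\ge\varepsilon d/(\ell+d)>0$.

Now fix $\alpha\in\A$, and let $u_\alpha$ be $p^\alpha$ minus its
orthogonal projection onto the span of the other components of $\rho$.
Linear independence gives $u_\alpha\ne0$. By construction,
$M[u_\alpha p^\beta]=0$ for $\beta\in\A\setminus\{\alpha\}$, and
$M[u_\alpha p^\alpha]=M[u_\alpha^2]>0$. Therefore
\begin{equation}\label{eq:h}
 h_\alpha(t,a)=\frac{\alpha!}{a^{|\alpha|}}\,
 \frac{u_\alpha(t)}{M[u_\alpha^2]}
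\end{equation}
satisfies \eqref{eq:exact}. We can now state the theorem.

\begin{thm}[{\cite[Th.~1]{source}, with a rate}]\label{thm:main}
Under Assumptions \ref{as:J} and \ref{as:p}, a demodulation signal vector
exists if and only if the components of $\rho$ are linearly independent,
and in that case a separable one exists. For every separable demodulation
signal vector, every $\theta\in\R^n$, and every $\alpha\in\A$,
\begin{equation}
 \bar\xi_\alpha(\theta,a)=\xi_\alpha(\theta)+o\big(a^{m-|\alpha|}\big)
 \quad\text{as }a\to0 .
\end{equation}
In particular, $\bar\xi(\theta,a)\to\xi(\theta)$.
\end{thm}

\begin{proof}
Only the limit remains to be proved. Define $E$ by
\begin{equation}\label{eq:taylor}
 J(\theta+x)=\sum_{\beta\in\A}\frac{\xi_\beta(\theta)}{\beta!}\,x^\beta
 +E(x).
\end{equation}
All derivatives of $E$ of orders $0$ through $m$ vanish at $x=0$. Those of
order $m$ are $o(1)$ as $x\to0$, by continuity. The mean value theorem
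gains a factor $\|x\|$ each time the order is lowered by one, so
$E(x)=o(\|x\|^m)$. Since $\|p(t)\|\le1$, it follows that
$\sup_t|E(ap(t))|=o(a^m)$.

Put $x=ap(t)$ in \eqref{eq:taylor}, multiply by $h_\alpha$, and average.
By \eqref{eq:exact}, the sum contributes exactly $\xi_\alpha(\theta)$.
Since $w_\alpha$ is bounded,
\begin{equation}\label{eq:error}
 \bar\xi_\alpha(\theta,a)-\xi_\alpha(\theta)
 =\frac{\alpha!}{a^{|\alpha|}}M\big[w_\alpha E(ap)\big]
 =o\big(a^{m-|\alpha|}\big),
\end{equation}
as claimed.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. The rest of the paper
discusses its scope and consequences.

\begin{rem}
For convergence alone, separability can be relaxed to
$\sup_t|h_\alpha(t,a)|=O(a^{-m})$, because the error is always
$M[h_\alpha E(ap)]$. Some restriction on the dependence on $a$ is
unavoidable, both here and in \cite{source}. For $n=m=1$ and $p=\sin t$,
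the signals
\[
 h_0=1,\qquad h_1=2a^{-1}\sin t+a^{-2}\cos2t
\]
satisfy \eqref{eq:exact}. Yet for $J(\theta)=\theta^2$ they give
$\bar\xi_1(0,a)=-1/4$ for every $a$, whereas $J'(0)=0$.
\end{rem}

\begin{rem}
Let $\kappa(a)$ be the largest value of
$|D^\beta J(\theta+x)-D^\beta J(\theta)|$ over $|\beta|=m$ and
$\|x\|\le a$. On this ball, each use of the mean value theorem contributes
a factor of at most $\sqrt n\,a$. Hence \eqref{eq:error} gives
\[
 |\bar\xi_\alpha(\theta,a)-\xi_\alpha(\theta)|
 \le\alpha!\,n^{m/2}a^{m-|\alpha|}\kappa(a)\sup_t|w_\alpha(t)| .
\]
By uniform continuity, the convergence is thus uniform for $\theta$ in
compact sets. The pointwise statement of Theorem~\ref{thm:main} also holds
if $m\ge1$ and $J$ is merely $m$ times Fr\'echet differentiable. The
derivatives of $E$ of order $m-1$ are then $o(\|x\|)$ by definition, and
one starts lowering the order from there.
\end{rem}

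\begin{rem}
The zero-mean variant in \cite{source} follows as well. The centered
signals $p^\alpha-M[p^\alpha]$, $1\le|\alpha|\le m$, are linearly
independent exactly when the components of $\rho$ are. In that case the
signals \eqref{eq:h} with $\alpha\ne0$ have zero mean, by \eqref{eq:exact}
with $\beta=0$. Conversely, if zero-mean signals satisfy \eqref{eq:exact}
for $\alpha,\beta\ne0$, then the necessity argument applies unchanged to
the centered signals. The proof of convergence is unaffected, since it
involves only one $h_\alpha$.
\end{rem}

Because the derivatives were handled separately, the argument also shows
which of them can still be estimated when the components of $\rho$ are
dependent.

\begin{prop}\label{prop:single}
Let $p$ satisfy Assumption~\ref{as:p}, let $\alpha$ be a multi-index, and
put $k=|\alpha|$. There are signals $h_\alpha(\cdot,a)$, $a>0$, such that
$\bar\xi_\alpha(\theta,a)\to D^\alpha J(\theta)$ as $a\to0$ for all
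$J\in\C^k$ and all $\theta$, if and only if $p^\alpha$ is not a linear
combination of the signals $p^\beta$ with $|\beta|\le k$ and
$\beta\ne\alpha$.
\end{prop}

\begin{proof}
Take $m=k$. The condition says that $u_\alpha\ne0$, which is all that
\eqref{eq:h} and \eqref{eq:error} require for this $\alpha$.

Conversely, convergence for the costs $J(x)=x^\beta$, $|\beta|\le k$, at
$\theta=0$ means that
\[
 y_\beta(a):=M\big[h_\alpha(\cdot,a)\,(ap)^\beta\big]
 \to\alpha!\,\delta_{\alpha\beta}.
\]
A relation $p^\alpha=\sum c_\beta p^\beta$, summed over $|\beta|\le k$
with $\beta\ne\alpha$, would give
$y_\alpha(a)=\sum c_\beta a^{k-|\beta|}y_\beta(a)\to0$. This contradicts
$y_\alpha(a)\to\alpha!$.
\end{proof}

Any nontrivial relation among the components of $\rho$ can be solved for
one of its terms of highest degree. The proof above therefore shows that
linear independence remains necessary in Theorem~\ref{thm:main} when
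\eqref{eq:exact} is required only in the limit $a\to0$.

\section{Estimation Filters for a Servo-Mounted Sensor}

On the ground vehicle of \cite[Sec.~IV]{source}, a servo sweeps a sensor
arm back and forth at constant speed through the angles
$\phi\in[-\pi/2,\pi/2]$. In the vehicle frame, the dither is
$p=(\cos\phi,\sin\phi)$, and time averages are
\[
 M[f(\phi)]=\frac1\pi\int_{-\pi/2}^{\pi/2}f(\phi)\,d\phi .
\]
Odd functions of $\phi$ are thus orthogonal to even ones.

\subsection{First-Order Derivatives}

For $m=1$, the projections leave $u_{(1,0)}=\cos\phi-2/\pi$ and
$u_{(0,1)}=\sin\phi$. Formula \eqref{eq:h} gives
\begin{equation}
 h_{(1,0)}=\frac{\cos\phi-2/\pi}{a\,(1/2-4/\pi^2)},\qquad
 h_{(0,1)}=\frac{2\sin\phi}{a}.
\end{equation}

\subsection{Second-Order Derivatives}

For $m=2$, the components of $\rho$ are dependent, as observed in
\cite{source}, because $\cos^2\phi+\sin^2\phi=1$. By
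Proposition~\ref{prop:single}, neither $D^{(2,0)}J$ nor $D^{(0,2)}J$ has
an estimate of the form \eqref{eq:estimate} that converges for all
$J\in\C^2$.

The mixed derivative does have one. Apart from $\sin\phi\cos\phi$, the
only odd component of $\rho$ is $\sin\phi$, and the rest are even. From
$M[\sin^2\phi]=1/2$, $M[\sin^2\phi\cos\phi]=2/(3\pi)$, and
$M[\sin^2\phi\cos^2\phi]=1/8$, we find
\[
 u_{(1,1)}=\sin\phi\Big(\cos\phi-\frac4{3\pi}\Big),\quad
 M[u_{(1,1)}^2]=\frac18-\frac8{9\pi^2}.
\]
Hence, for every $J\in\C^2$, the signal
\begin{equation}
 h_{(1,1)}=\frac{72\pi^2}{(9\pi^2-64)\,a^2}\,
 \sin\phi\Big(\cos\phi-\frac4{3\pi}\Big)
\end{equation}
gives an average estimate that tends to $D^{(1,1)}J(\theta)$ as $a\to0$.

\section{Conclusions}

For $\C^m$ costs and continuous almost periodic dithers, the demodulation
theorem of \cite{source} reduces to two scalar steps. Removing from a
dither monomial its projection onto the others gives the demodulation
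signal. Averaging any separable demodulation signal against the Taylor
expansion gives convergence. The same steps identify which individual
derivatives a given dither can estimate. These results concern the average
estimates only; closed-loop stability is a separate question, studied in
\cite{mcnamee}.

\appendix[Agreement With Earlier Formulas]

Suppose that the components of $\rho$ are linearly independent, and let
$Q=M[\rho\rho^T]$. The signals $w_\alpha=u_\alpha/M[u_\alpha^2]$ lie in
the span of these components, so $w=B\rho$ for a constant matrix $B$. Then
$I=M[w\rho^T]=BQ$. Thus \eqref{eq:h} coincides with the covariance-based
signal $A^{-1}Q^{-1}\rho$ of \cite{source}.

For $n=1$, $m\ge1$, and $p=\sin t$, put $s=t-\pi/2$, so that $p=\cos s$.
The powers $1,p,\dots,p^{m-1}$ span the same space as the harmonics
$\cos js$, $0\le j<m$. Moreover, $p^m$ equals $2^{1-m}\cos ms$ plus a
member of that space. Hence $u_m=2^{1-m}\cos ms$ and $M[u_m^2]=2^{1-2m}$,
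and \eqref{eq:h} becomes
\begin{equation}
 h_m(t,a)=\frac{2^m m!}{a^m}\cos\Big(mt-\frac{m\pi}2\Big).
\end{equation}
This is the signal of \cite{mills}, which is recovered by a matrix
factorization in the appendix of \cite{source}.

\end{document}
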